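# Comparison of Noisy Information Providers: Undecidability under Private Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle observes a noisy signal of the state and sends private, possibly random, messages to players who have information of their own. One oracle dominates another if, in every finite game, it can induce each equilibrium outcome that the other can. We prove that dominance is undecidable, so no finite criterion of the kind given by Blackwell (1951) characterizes it. This holds on a fixed finite state space with two equally informed players. The largest loss from replacing one oracle by the other cannot even be approximated to within a certain absolute constant. In contrast, if there are at least three players and the oracles can collect reports from them, dominance is characterized by a finite linear system.

*Journal of Economic Literature* classification numbers: C72, D82, D83.

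## 1 Introduction

Consider a bank supervisor who must choose between two monitoring systems. She will use the readings to brief banks in confidence, and the banks will combine her briefings with market knowledge that she lacks. She does not yet know which strategic situation they will face, or what she will want them to do. Can she determine whether one system lets her achieve everything that the other does? The same question confronts a platform that buys data to advise sellers, or a research firm that serves competing clients.

When the audience has no information of its own, Blackwell's theorem gives the answer: the second system must be a garbling of the first. Lagziel, Lehrer and Wang (2025, 2026) show that an informed audience changes the problem. Their provider, called an *oracle*, may not know what is common knowledge among the players. One message then has different meanings in different common knowledge components, and an oracle can know more than its rival inside every component and still be unable to imitate it. For oracles that hold partitions and make deterministic public announcements, they obtain a finite test for dominance.

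This paper asks for the corresponding test when the provider holds a Blackwell experiment and sends private messages, as is usual in information design. We say that one oracle *dominates* another if, in every finite game, it can induce all the equilibrium outcomes available to the other.

Our main result is that no such test exists: dominance is undecidable (Theorem 1). The result holds with two players who have the same information, a fixed state space, and a fixed second oracle. Moreover, the first oracle could recover the second's observation exactly if it were told what the players commonly know. Its ignorance of this one fact is the only obstacle.

The undecidability does not rest on vanishing stakes. No algorithm distinguishes dominance from the existence of a game in which the second oracle achieves a goal with certainty, while the first fails with probability at least $1/712$. Nor is there a computable bound on the size of the games that must be inspected (Corollary 1).

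We then show that two-way communication restores a Blackwell theorem. If there are at least three players and they report to the oracle before it speaks, dominance is equivalent to the existence of a garbling that preserves both truthful reports and unilateral lies (Theorem 2).

Our results concern exact equilibria, and the proof of Theorem 1 uses noise in the first oracle's observation. We do not settle the private-message comparison when both oracles hold partitions of the payoff-relevant states.

### 1.1 Relation to literature

The closest work is Lagziel, Lehrer and Wang (2026). They characterize deterministic public dominance by simultaneous posterior matching and reduce it to binary disclosures. Their Example 4, in which refinement inside every component fails to give dominance, is the starting point of our construction. Lagziel, Lehrer and Wang (2025) study random public signals through information loops. Both papers consider partitions and public announcements.

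Extensions of Blackwell (1951, 1953) to games include Gossner (2000), Pęski (2008), Lehrer, Rosenberg and Shmaya (2010, 2013), and Bergemann and Morris (2016). These papers compare fixed information structures through garbling conditions, which are decidable for finite structures. An oracle generates information structures of unbounded size, and our proof exploits this difference. Our notion of matching is Gossner's faithful reproduction.

Several ingredients of the proof have precedents. The restrictions that we place on the first oracle are privacy constraints of the kind studied by Strack and Yang (2024). Chains of types and contagion along them go back to Rubinstein (1989), and Arieli et al. (2021) show that extreme distributions of two players' posteriors can have infinite support. We reduce from the emptiness problem for probabilistic automata (Nasu and Honda, 1969; Blondel and Canterini, 2003; Rote, 2024). That problem has been used to prove undecidability in dynamic settings, such as planning (Madani, Hanks and Condon, 2003) and channels with memory (Elkouss and Pérez-García, 2018). Our model is static, and the automaton runs along the players' higher-order beliefs.

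Finally, Theorem 2 concerns the communication equilibria of Myerson (1982) and Forges (1986). Related garbling conditions rank a single agent's verification tests (Ball and Kattwinkel, 2025) and evidence structures (Whitmeyer and Zhang, 2026). Our proof uses authenticated secret sharing, an idea of Rabin and Ben-Or (1989).

## 2 The model

There are $n\ge2$ players and a finite state space $\Omega$ with a full-support common prior $\mu$. Player $i$ observes the atom $\Pi_i(\omega)$ of a partition $\Pi_i$. A *common knowledge component* (CKC) is an atom of the finest common coarsening of these partitions (Aumann, 1976). A game $G$ specifies finite action sets $A_i$ and payoffs $u_i:\Omega\times A\to\mathbb R$, where $A=\prod_iA_i$.

An *oracle* is an experiment $F:\Omega\to\Delta(X)$, where $X$ is a finite set of *observations*. A partition is the special case in which the state determines the observation. A *strategy* of the oracle consists of finite message sets $S_i$ and a map $\tau:X\to\Delta(\prod_iS_i)$.

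The oracle commits publicly to $\tau$. The state, the observation and the messages are then drawn, and each player acts on the basis of his atom and his own message. Let $\mathrm D(G,F)\subseteq\Delta(\Omega\times A)$ be the set of distributions induced by some strategy and some Nash equilibrium of the resulting game.

A *plan* of player $i$ is a map from $\Pi_i$ to $A_i$. The revelation principle takes the following form. All proofs are in the Appendix.

**Observation 1.** *Every element of $\mathrm D(G,F)$ is induced by a strategy that recommends a plan to each player, together with an equilibrium in which the plans are followed. In particular, $\mathrm D(G,F)$ is a polytope.*

### 2.1 Dominance and matching

We compare two oracles $F_1$ and $F_2$, holding $\Omega$, $\mu$ and the players' partitions fixed.

**Definition 1.** Oracle 1 *dominates* Oracle 2 if $\mathrm D(G,F_2)\subseteq\mathrm D(G,F_1)$ for every game $G$.

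Lagziel, Lehrer and Wang (2026) require equality of the equilibrium sets of corresponding strategies, and note that inclusion gives the same order in their setting. We use inclusion throughout.

For an objective $f:\Omega\times A\to[0,1]$, let $\operatorname{val}(G,f,F)$ be the largest expectation of $f$ over $\mathrm D(G,F)$. In the spirit of Le Cam (1964), the *deficiency* of Oracle 1 relative to Oracle 2 is
$$\sup_{G,f}\ \big[\operatorname{val}(G,f,F_2)-\operatorname{val}(G,f,F_1)\big].$$
By Observation 1 and separation, the deficiency is zero exactly when Oracle 1 dominates.

**Definition 2.** A strategy $\tau_1$ of Oracle 1 *matches* a strategy $\tau_2$ of Oracle 2 if each player $i$ can decode his atom and his $\tau_1$-message $m_i$ into a $\tau_2$-message $s_i$ so that:

1. at every state, the decoded profile $s$ has the same distribution as under $\tau_2$;
2. the distribution of $m_i$ given $(\omega,s)$ depends only on $\Pi_i(\omega)$ and $s_i$.

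Under these conditions, a player's belief about $(\omega,s_{-i})$ is the one he would hold under $\tau_2$. Hence, in every game, an equilibrium under $\tau_2$ applied to the decoded messages is an equilibrium under $\tau_1$ with the same outcome.

## 3 Ordering of noisy oracles

Say that $F_1$ *determines $F_2$ in every CKC* if Oracle 2's observation is a function of the CKC and Oracle 1's observation. Such an oracle would dominate if it were told the CKC.

**Theorem 1.** *Fix $n\ge2$. There are a set of $178$ states with the uniform prior, partitions with $\Pi_1=\Pi_2$ and all other players fully informed, and a partition $F_2$ with eight atoms, with the following property.*

*Given an experiment $F_1$ with rational probabilities that determines $F_2$ in every CKC, no algorithm can decide which of the following cases holds, even if it is promised that one of them does.*

*(a) Oracle 1 can match every strategy of Oracle 2, and therefore dominates it.*

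*(b) There are a game $G$ and an objective $f$ such that*
$$\operatorname{val}(G,f,F_2)=1,\qquad\operatorname{val}(G,f,F_1)\le1-\tfrac1{712}.$$
*In addition, in some game where each payoff depends only on the state and the player's own action, a strategy of Oracle 2 has a unique equilibrium outcome, and Oracle 1 cannot induce this outcome.*

In case (a), the matching strategy does not depend on the game. In the second part of (b), Oracle 2 needs neither strategic interaction nor a favorable selection of equilibrium. Thus dominance remains undecidable if the imitation must be chosen before the game is known, or if the games are restricted to any class containing all collections of separate decision problems.

**Corollary 1.** *In the setting of Theorem 1:*

1. *no algorithm decides dominance, and none computes the deficiency to within $1/1500$;*
2. *there is no computable function $k(F_1)$ such that dominance in games with at most $k(F_1)$ actions per player implies dominance;*
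3. *the set of rational experiments that dominate $F_2$ is not recursively enumerable.*

The last part rules out any characterization by finite certificates that an algorithm can verify, whatever their size. Blackwell's garbling matrix is such a certificate.

The following example shows the basic mechanism.

**Example 1.** *An uninformative component imposes an inequality.*

Suppose that a CKC consists of two states that neither the players nor Oracle 2 can distinguish. At the first state, Oracle 1 observes $x_1$. At the second, it observes $x_2$ or $x_3$ with equal probabilities. The observations $x_1,x_2$ also occur in other CKCs, while $x_3$ does not.

A matching strategy must leave the players ignorant in this component. The probabilities $q_1,q_2,q_3$ with which a player receives a given message after the three observations must therefore satisfy $2q_1=q_2+q_3$. A suitable $q_3$ exists exactly when $2q_1\ge q_2$. Since Oracle 1 does not know the CKC, this inequality restricts what it can say in the other components as well.

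### 3.1 The construction

Let $d=18$. An *automaton* consists of a probability row vector $\alpha\in\mathbb Q^d$, two row-stochastic matrices $M_{\mathsf a},M_{\mathsf b}\in\mathbb Q^{d\times d}$, and a rational column vector $v\in[-1,1]^d$. For a word $w=w_1\cdots w_L$ over $\{\mathsf a,\mathsf b\}$, write $M_w=M_{w_L}\cdots M_{w_1}$. The automaton *accepts* $w$ if $\alpha M_wv>0$.

**Fact** (Rote, 2024, Theorem 1(c)). *It is undecidable whether a given automaton accepts some word.*

Rote's acceptance condition is that the first coordinate of $\alpha M_w$ exceeds $1/18$, which is the case $v=e_1-\frac1{18}\mathbf 1$. Blondel and Canterini (2003) proved the same statement for $d=46$. Acceptance of the empty word can be checked directly, so we assume $\alpha v\le0$.

**Observations of Oracle 2.** Let
$$Y=\{1,2\}\cup K\cup\{\circ,\diamond\},\qquad K=\{\mathsf a,\mathsf b,\mathsf c,\mathsf e\}.$$
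We call $1$ and $2$ *colors*, and the elements of $K$ *roles*. Each role has an input color, an output color, and an affine map $V\mapsto M_kV+v_k$.

| Role $k$ | $\operatorname{in}(k)$ | $\operatorname{out}(k)$ | $M_k$ | $v_k$ |
|---|---|---|---|---|
| $\mathsf a$ | 1 | 2 | $M_{\mathsf a}$ | $0$ |
| $\mathsf b$ | 1 | 2 | $M_{\mathsf b}$ | $0$ |
| $\mathsf c$ (copy) | 2 | 1 | $I$ | $0$ |
| $\mathsf e$ (end and restart) | 2 | 1 | $0$ | $v$ |

**Observations of Oracle 1.** The *basic* observations are the six elements of $Y\setminus\{1,2\}$ and the triples $(y,h,\epsilon)$ with $y\in\{1,2\}$, $h\in\{1,\dots,d\}$ and $\epsilon=\pm1$. For a color $y$, let $\varphi_y$ be the uniform distribution on its $2d$ triples. For any other $y\in Y$, let $\varphi_y$ be the point mass at $y$.

There are also *copy* observations $[j,y]$, for $j\in\{1,2,3\}$ and $y\in Y$. Let $X^*$ be the set of basic and copy observations.

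**A system of inequalities.** Think of $q\in\mathbb R^{X^*}$ as listing the probabilities of one message after each observation. Define $q^0,\dots,q^3\in\mathbb R^Y$ and $U_1(q),U_2(q)\in\mathbb R^d$ by
$$q^0_y=\sum_x\varphi_y(x)q_x,\qquad q^j_y=q_{[j,y]}\quad(j=1,2,3),\qquad U_y(q)_h=\tfrac12\big(q_{(y,h,+1)}-q_{(y,h,-1)}\big).$$
For $p\in\mathbb R^Y$, put
$$\rho(p)=\tfrac1{64}\sum_{k\in K}p_k,\qquad E_j(p)=p_j-\rho(p)\quad(j=1,2).$$
The *slack* of role $k$ is
$$\Lambda_k(q)=2\sum_{j=1}^2E_j(2q^j-q^0)+\sum_{k'\in K\setminus\{k\}}q^0_{k'}+q^3_\circ .$$
Consider the following system, in which vectors are compared coordinatewise:
$$M_kU_{\operatorname{in}(k)}(q)+q^0_{\operatorname{in}(k)}v_k-U_{\operatorname{out}(k)}(q)\le\Lambda_k(q)\mathbf 1\qquad(k\in K),\tag{1}$$
$$\alpha U_2(q)\le\Lambda_{\mathsf e}(q).\tag{2}$$
These are $4d+1=73$ homogeneous linear inequalities with rational coefficients. Write them as $g\cdot q\ge0$, where $g$ runs through a list $\Gamma$.

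Let $g^+$ and $g^-$ be the positive and negative parts of $g$, and let $\bar g=g\cdot\mathbf 1$. Since $U_y(\mathbf 1)=0$ and $\Lambda_k(\mathbf 1)=31/4$, we have $\bar g>0$. For each $g\in\Gamma$, give Oracle 1 one further observation $x_g$.

**States.** The common partition of players 1 and 2 has the atoms
$$C_j=\{j\}\times Y\quad(j=0,1,2,3),\qquad C_g=\{(g,+),(g,-)\}\quad(g\in\Gamma).$$
These are the CKCs, and they contain $32+146=178$ states. The experiments are as follows, where $\delta$ denotes a point mass.

| State | Oracle 2 observes | Distribution of Oracle 1's observation |
|---|---|---|
| $(0,y)$ | $y$ | $\varphi_y$ |
| $(j,y)$, $j=1,2,3$ | $y$ | $\frac12\varphi_y+\frac12\delta_{[j,y]}$ |
| $(g,+)$ | $\circ$ | $\frac14\big(\varphi_1+\varphi_2+\varphi_\diamond+g^+/\lVert g^+\rVert_1\big)$ |
| $(g,-)$ | $\circ$ | $\frac14\big(\varphi_1+\varphi_2+\varphi_\diamond+(g^-+\bar g\,\delta_{x_g})/\lVert g^+\rVert_1\big)$ |

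Only $F_1$ depends on the automaton, and it determines $F_2$ in every CKC.

Given a strategy of Oracle 1 and a message $m$ of player 1 or 2, let $q(m)\in\mathbb R^{X^*}$ list the probabilities that he receives $m$ after each observation in $X^*$. As in Example 1, $m$ is equally likely at $(g,+)$ and $(g,-)$ if and only if
$$g\cdot q(m)=\bar g\,\Pr(m\mid x_g).\tag{3}$$

### 3.2 Dominance and accepted words

Theorem 1 follows from the Fact and the next two propositions.

**Proposition 1.** *If the automaton accepts no word, then case (a) holds.*

**Proposition 2.** *If the automaton accepts some word, then case (b) holds.*

To see the idea, view a strategy of Oracle 2 as a graph. Its nodes are the messages of players 1 and 2, and an edge of color $y$ joins two messages that are sent together after observation $y$. Oracle 1 can attach a vector to each edge by correlating the edge with the noise $(h,\epsilon)$. This has no effect on beliefs in $C_0$, where the noise averages out. However, the components $C_g$ require that, at a node with zero slack, the outgoing vector be at least the image of the incoming one. Oracle 2 can arrange such nodes in a cycle that spells any word. If the word is accepted, the vector that comes back violates (2).

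The harder direction is Proposition 1, because Oracle 2's graph need not resemble a cycle. Here the components $C_1,C_2,C_3$ are needed. At a node with likelihood vector $p$, they allow Oracle 1 to obtain the nonlinear slack
$$2|E_1(p)|+2|E_2(p)|+\sum_{k'\ne k}p_{k'}.$$
This slack vanishes along the intended cycles, and it is large enough to compensate for every departure from them.

### 3.3 Deterministic public announcements

Private messages can be encrypted into a public one. The next observation is the familiar one-time pad; see Lehrer and Sorin (1997) for a related use of public announcements.

**Observation 2.** *Suppose that the oracle also observes independent uniform variables $\xi_0,\dots,\xi_n$ on $[0,1]$, that player $i$ observes $\xi_i$, and that payoffs do not depend on these variables. Then the outcomes it can induce by deterministic public announcements are exactly $\mathrm D(G,F)$.*

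Once the observations and these variables are included in the state, both oracles hold partitions and make deterministic public announcements, as in Lagziel, Lehrer and Wang (2026). Their comparison, taken with inclusion, therefore becomes undecidable when the state has these continuous coordinates and payoffs depend only on $\omega$.

## 4 Listening restores a garbling criterion

Now suppose that the players report to the oracle before it speaks. Let $T=\prod_i\Pi_i$ and $t(\omega)=(\Pi_i(\omega))_i$. A *listening* oracle chooses a map $\tau:X\times T\to\Delta(A)$ from observations and reports to private recommendations. The map is a *communication equilibrium* if no player gains by misreporting, disobeying, or both. Define dominance between listening oracles by inclusion of their communication-equilibrium outcomes in every game.

**Theorem 2.** *Let $n\ge3$, and let the partitions and the experiments $F_j:\Omega\to\Delta(X_j)$ be arbitrary. Listening Oracle 1 dominates listening Oracle 2 if and only if there are maps*
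$$\kappa:X_1\times T\to\Delta(X_2\times T),\qquad\sigma_i:\Pi_i\times\Pi_i\to\Delta(\Pi_i),$$
*with $\sigma_i(t_i\mid t_i,t_i)=1$, such that for every player $i$, state $\omega$, report $r_i$, and $(y,r')\in X_2\times T$,*
$$\sum_xF_1(x\mid\omega)\,\kappa\big(y,r'\mid x,r_i,t_{-i}(\omega)\big)=F_2(y\mid\omega)\,\sigma_i\big(r_i'\mid t_i(\omega),r_i\big)\,\mathbf 1\{r'_{-i}=t_{-i}(\omega)\}.\tag{4}$$

The map $\kappa$ converts Oracle 1's input into an input for Oracle 2. It leaves truthful reports truthful, and it turns each lie into a random report that the same player could have sent to Oracle 2. The system is linear in $(\kappa,\sigma)$. With uninformed players, it is Blackwell's condition.

In the instances of Section 3.1 with $n\ge3$, the condition always holds, because a majority of the reports identifies the CKC. The same pairs of oracles that cannot be ranked by any algorithm under one-way communication are thus all ranked once the oracles can listen.

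## A Proofs

### A.1 Proofs of Observations 1 and 2

Fix a strategy and an equilibrium. After drawing player $i$'s message, let the oracle draw an action for each of his atoms according to his equilibrium strategy, and reveal only the resulting plan. The action recommended at his realized atom is optimal after every message that could have produced the plan. It is therefore optimal given the plan. The outcome is unchanged, and the conditions for following plans are finitely many weak linear inequalities in $\tau$. This proves Observation 1.

For Observation 2, fix $\tau$ and identify each $S_i$ with a cyclic group. Use $\xi_0$ to draw $s$ from $\tau$, and use $\xi_i$ to draw a uniform $c_i\in S_i$. Announce $(s_i+c_i)_i$. Player $i$ recovers $s_i$, while $\xi_i$ and the other coordinates of the announcement are jointly independent of $(\omega,s)$. Thus every equilibrium under $\tau$ is reproduced. Conversely, an announcement together with $\xi_i$ is a private message, and the argument above replaces it with a plan. ∎

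### A.2 Proof of Proposition 1

Assume that no word is accepted. The set
$$\mathcal V=\{V\in[-1,1]^d:\ \alpha M_wV\le0\text{ for every word }w\text{, including the empty word}\}$$
is compact and convex. It contains $v$ and $-\mathbf 1$, and each map $V\mapsto M_kV+v_k$ sends it into itself.

Fix $\tau_2$ and write $P_y=\tau_2(\cdot\mid y)$. Take $S_1$ and $S_2$ to be disjoint, and call their elements *nodes*. For a node $s$, let $p_y(s)$ be its marginal probability under $P_y$. An *edge* is a triple $(y,s_1,s_2)$ with $y\in\{1,2\}$. Its color is $y$ and its weight is the marginal probability $P_y(s_1,s_2)$.

**Step 1: Assigning roles.** Call a node $s$ *active* if $4\rho(p(s))>p_1(s)+p_2(s)$. Give each active node a role $k(s)$ that maximizes $p_k(s)$ over $K$.

For each player, $\sum_s\rho(p(s))=1/16$. Thus, for either color $y$, his active nodes have total $P_y$-probability at most $1/4$. The edges of color $y$ with an active endpoint consequently have total weight at most $1/2$.

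**Step 2: Attaching vectors to edges.** Suppose that each active node $s$ is given a vector $V_s\in\mathcal V$. Say that $s$ *writes* to its edges of color $\operatorname{out}(k(s))$. For an edge $e$ with an active endpoint, let $\theta(e)$ be the coordinatewise maximum of $-\mathbf 1$ and the vectors of the endpoints that write to $e$.

For an active node $s$, let $W_s$ be the weighted average of $\theta$ over its edges of color $\operatorname{in}(k(s))$. Put $W_s=-\mathbf 1$ if these edges have total weight zero. The node $s$ does not write to these edges, so each of them carries either $-\mathbf 1$ or the vector of its other endpoint. Hence $W_s\in\mathcal V$.

The vectors $W_s$ depend continuously on the vectors $V_s$. By Brouwer's theorem, we can choose the latter so that
$$V_s=M_{k(s)}W_s+v_{k(s)}\qquad\text{for every active }s.\tag{5}$$

Give all remaining edges of color $y$ one common vector $\theta$, chosen so that
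$$\sum_{s_1,s_2}P_y(s_1,s_2)\,\theta(y,s_1,s_2)=0.\tag{6}$$
These edges carry at least half of the weight, so their common vector lies in $[-1,1]^d$.

**Step 3: The strategy on $X^*$.** A message of player $i\in\{1,2\}$ will be an element of $S_i$ or a pair in $S_i\times S_i$. Oracle 1 draws a profile $s\in\prod_iS_i$ and proceeds as follows. Any other player always receives his own coordinate of $s$.

- After $(y,h,\epsilon)$, it draws $s$ with probability $P_y(s)\big(1+\epsilon\,\theta_h(y,s_1,s_2)\big)$ and sends $s_i$. This is a distribution by (6).
- After any other basic observation $y$, it draws $s$ from $P_y$ and sends $s_i$.
- After $[j,y]$ with $j\in\{1,2\}$, it draws $s$ from $P_y$. If $E_j(p(s_i))\ge0$, it sends $s_i$. Otherwise it sends $(s_i,s')$, where $s'\in S_i$ is drawn independently with probability $p_\circ(s')$.
- After $[3,y]$, it draws $s$ from $P_y$ and sends $(s',s_i)$, where $s'\in S_i$ is drawn independently with probability $16\rho(p(s'))$.

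**Step 4: Every message of players 1 and 2 satisfies (1) and (2).** First consider a pair $(s,s')$. It is never sent after a basic observation, so $q^0=0$ and all left-hand sides vanish. Writing $p=p(s)$ and using $E_j(p)\ge-\rho(p)$, we get
$$\Lambda_k=p_\circ(s')\Big[4\sum_{j=1}^2\min\{E_j(p),0\}+16\rho(p)\Big]\ge0.$$

Next consider a single message $s$, again with $p=p(s)$. Here $q^0=p$ and $q^3=0$. For $j=1,2$, the vector $q^j$ equals $p$ if $E_j(p)\ge0$ and is zero otherwise. Therefore
$$\Lambda_k=2|E_1(p)|+2|E_2(p)|+\sum_{k'\ne k}p_{k'}.$$
Also, $U_y$ is the sum of weight times $\theta$ over the edges of color $y$ at $s$. Its coordinates are at most $p_y$ in absolute value, so every left-hand side in (1) and (2) is at most $p_1+p_2$. There are three cases.

- If $s$ is not active, then $\Lambda_k\ge2\big(p_1+p_2-2\rho(p)\big)\ge p_1+p_2$ for every $k$.
- If $s$ is active and $k\ne k(s)$, then $\Lambda_k\ge p_{k(s)}\ge16\rho(p)\ge p_1+p_2$.
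- If $s$ is active and $k=k(s)$, then $U_{\operatorname{in}(k)}=p_{\operatorname{in}(k)}W_s$ and $U_{\operatorname{out}(k)}\ge p_{\operatorname{out}(k)}V_s$. By (5), the left-hand side of (1) is at most
$$\big(p_{\operatorname{in}(k)}-p_{\operatorname{out}(k)}\big)V_s\le|p_1-p_2|\,\mathbf 1\le\Lambda_k\mathbf 1.$$
If $k=\mathsf e$, we also have $\alpha U_2=p_2\,\alpha W_s\le0$, because $W_s\in\mathcal V$.

**Step 5: Matching.** After $x_g$, Oracle 1 sends independent messages to players 1 and 2, choosing $m$ with probability $g\cdot q(m)/\bar g$. These numbers are nonnegative by Step 4, and they sum to one because $\sum_mq(m)=\mathbf 1$ for each player. Other players receive a fixed message. Thus (3) holds.

Finally, after every observation, Oracle 1 draws an independent profile $\tilde s$ from $P_\circ$ and appends $\tilde s_i$ to player $i$'s message.

In $C_0,\dots,C_3$, a player ignores $\tilde s_i$ and decodes a single message as itself. He decodes a pair as its first coordinate in $C_1$ and $C_2$, and as its second coordinate in $C_3$. This recovers the profile $s$ of Step 3.

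At state $(j,y)$, this profile has distribution $P_y$ conditional on a basic observation, since the sign $\epsilon$ averages out. It also has distribution $P_y$ conditional on a copy. Hence, within $C_j$, whether the observation is basic is independent of $(\omega,s)$. Given this event or its complement, player $i$'s message is generated from $s_i$ and independent noise by a rule that does not involve $y$. Both conditions of Definition 2 follow.

In $C_g$, a player decodes his message as $\tilde s_i$. The decoded profile has distribution $P_\circ$, as required, and is independent of the rest of the messages. For players 1 and 2, the rest of the message has the same distribution at both states, by (3). The other players know the state. Again both conditions hold. ∎

### A.3 Proof of Proposition 2

Let $w=w_1\cdots w_L$ be accepted, so that $L\ge1$. In both games below, players other than 1 and 2 have a single action, and we ignore them.

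**Step 1: A strategy of Oracle 2.** Take *cycle messages* $t_0,\dots,t_{2L-1}$, with indices modulo $2L$. Even indices belong to player 1 and odd indices to player 2. Give $t_l$ the role $k_l$, where
$$(k_0,k_1,\dots,k_{2L-1})=(\mathsf e,w_1,\mathsf c,w_2,\dots,\mathsf c,w_L).$$
Join $t_l$ and $t_{l+1}$ by an edge of color $y_l=\operatorname{out}(k_l)=\operatorname{in}(k_{l+1})$. Each cycle message lies on exactly one edge of each color. Each player also has a message $\hat y$ for every $y\in Y\setminus\{\diamond\}$.

Put $\beta=1/(128L)$ and define $\tau_2$ as follows.

- After a color $y$, send the endpoints of each edge of that color with probability $\beta$. With the remaining probability, send $(\hat y,\hat y)$.
- After a role $k$, for each $t_l$ of role $k$, send $t_l$ to its owner and $\hat k$ to the other player with probability $64\beta$. With the remaining probability, which is at least $1/2$, send $(\hat k,\hat k)$.
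- After $\circ$, send $(\hat\circ,\hat\circ)$.
- After $\diamond$, send the endpoints of one of the $L$ edges of color 1, using distinct positive probabilities that sum to one.

Let $p(s)\in\mathbb R^Y$ be the likelihood vector of a message $s$. The vector $p(\hat y)$ is supported on $y$ alone. For $t_l$, we have $p_1=p_2=\beta$, $p_{k_l}=64\beta$ and $p_\diamond>0$, and all other coordinates vanish. In particular,
$$E_1(p(t_l))=E_2(p(t_l))=p_\circ(t_l)=0.\tag{7}$$

Distinct messages of a player have nonproportional likelihood vectors. In $C_0,\dots,C_3$, his posterior after $s$ is proportional to $p(s)$. In each $C_g$, it is uniform.

**Step 2: The game.** Let $B_i\subset\Delta(\Omega)$ be the set of player $i$'s posteriors under $\tau_2$. Let $\nu$ be the joint distribution of the state and the two posteriors.

Player $i$ chooses either a *report* $b\in B_i$ or a *challenge* $(b,\omega')\in B_i\times\Omega$. Play is a *success* if $(\omega,a_1,a_2)$ lies in the support of $\nu$, and a *failure* otherwise. In particular, any challenge causes a failure. The objective $f$ is the indicator of success.

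With the Euclidean norm, the payoffs are
$$\text{report }b:\quad-\lVert b-\delta_\omega\rVert^2-\mathbf 1\{\text{failure}\},$$
$$\text{challenge }(b,\omega'):\quad-\lVert b-\delta_\omega\rVert^2+\eta\big(\mathbf 1\{\omega=\omega'\}-b(\omega')\big).$$
Here $\eta>0$ is smaller than the squared distance between any two distinct elements of either $B_i$.

Under a posterior $b'$, the first term has expectation $-\lVert b-b'\rVert^2$ plus a constant. A challenge based on the true posterior gains nothing, and a challenge based on another element of $B_i$ gains at most $\eta$ through its second term. Thus, whenever the posteriors lie in the sets $B_i$ and reporting them succeeds surely, reporting them is an equilibrium. This gives $\operatorname{val}(G,f,F_2)=1$.

**Step 3: Contagion.** Fix any strategy of Oracle 1 and any equilibrium, and regard the two players' message sets as disjoint. Call a message $m$ *calm in a CKC $C$* if it has positive probability in $C$ and its owner then chooses a report with positive probability.

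Suppose that he reports $b$, that his posterior is $b'$, and that this report fails with conditional probability $\pi$. Comparing the report with each challenge $(b,\omega')$ gives
$$\eta\big(b'(\omega')-b(\omega')\big)\le-\pi\qquad\text{for every }\omega'.$$
Both $b$ and $b'$ sum to one, so $b'=b$ and $\pi=0$. Success requires the other player to report as well. Hence every message that occurs together with $m$ in $C$ is calm in $C$.

Say that two messages are *linked in color $y$* if they are sent together with positive probability after some observation $(y,h,\epsilon)$. All these observations occur in every CKC. Therefore, a message linked to one that is calm in every CKC is itself calm in every CKC.

**Step 4: No message $m^*$ with $q^0_\diamond(m^*)>0$ is calm in every CKC.** Suppose otherwise, and let $Z$ consist of $m^*$ and all messages reachable from it by links. Every message in $Z$ is calm in every CKC.

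For $m\in Z$, calmness in $C_0$ shows that $q^0(m)$ is a positive multiple of $p(\ell(m))$ for a unique $\tau_2$-message $\ell(m)$ of the same player. The label $\ell(m^*)$ is a cycle message, because only cycle messages follow $\diamond$.

If $m,m'\in Z$ are linked in color $y$, success at state $(0,y)$ requires that $\tau_2$ send $\ell(m)$ and $\ell(m')$ together after $y$. If one label is a cycle message, the other is therefore its neighbor along the edge of color $y$. It follows that all labels in $Z$ are cycle messages.

Now take $m\in Z$ with label $t_l$, and write $q=q(m)$. Its posterior in $C_j$, for $j=1,2,3$, is proportional to $q^0+q^j$. This vector is positive at both colors, so by calmness it is proportional to the likelihood vector of a cycle message. Applying (7) to $q^0$ and to $q^0+q^j$ gives
$$E_j(2q^j-q^0)=0\quad(j=1,2),\qquad q^3_\circ=0.$$
Also, $q^0_k=0$ for every role $k\ne k_l$. Hence $\Lambda_{k_l}(q)=0$. Calmness in each $C_g$ gives (3), so $q$ satisfies (1) and (2).

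Let $Q_l$ be the sum of $q(m)$ over the messages in $Z$ labeled $t_l$. By linearity, $Q_l$ satisfies (1) and (2), and $\Lambda_{k_l}(Q_l)=0$.

After an observation $(y_l,h,\epsilon)$, one player receives a message in $Z$ labeled $t_l$ exactly when the other receives a message in $Z$ labeled $t_{l+1}$. Thus $Q_l$ and $Q_{l+1}$ agree on these observations, and we may define
$$z_l=U_{y_l}(Q_l)=U_{y_l}(Q_{l+1}).$$
The same agreement, together with $q^0_1=q^0_2$ on $Z$, shows that all the numbers $(Q_l)^0_1$ and $(Q_l)^0_2$ have one common value $\gamma$. This value is positive because $m^*\in Z$.

Inequalities (1) and (2) now read
$$z_0\ge\gamma v,\qquad z_l\ge M_{k_l}z_{l-1}\quad(1\le l\le2L-1),\qquad\alpha z_{2L-1}\le0.$$
Since $\alpha$ and the matrices are nonnegative, we obtain $\gamma\,\alpha M_wv\le0$. This contradicts the acceptance of $w$.

**Step 5: The probability of failure.** Each CKC contains a state at which Oracle 1 observes $\diamond$ with probability at least $1/4$. A message that occurs in a CKC without being calm there causes a failure. Summing over player 1's messages and using Step 4,
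$$\Pr(\text{failure})\ \ge\ \frac1{178}\cdot\frac14\sum_C\ \sum_{m\text{ not calm in }C}q^0_\diamond(m)\ \ge\ \frac1{712}\sum_mq^0_\diamond(m)=\frac1{712}.$$
This proves the first assertion of (b).

**Step 6: Separate decision problems.** For a positive integer $N$, define a game $G_N$ as follows. Player $i$ chooses $b$ from a finite $1/N$-net of $\Delta(\Omega)$ that contains $B_i$, and receives $-\lVert b-\delta_\omega\rVert^2$. Under $\tau_2$, his unique optimal action is his posterior. Thus $\nu$ is the unique equilibrium outcome.

Suppose that Oracle 1 can induce $\nu$ in every $G_N$. Each action played on path lies in $B_i$ and is within $1/N$ of the player's posterior. Reset the actions off path to elements of $B_i$, and pass to plans as in Observation 1. This gives a strategy $\tau^N$ with message sets $B_i^{\Pi_i}$, under which following the plans induces $\nu$. Each posterior is still within $1/N$ of the recommended action, because it is an average of posteriors with that property.

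The message sets do not depend on $N$, so a subsequence of $(\tau^N)$ converges. Under the limit strategy, following the plans induces $\nu$, and each recommended action equals the posterior whenever the atom and the plan have positive probability. By Step 2, this is an equilibrium of $G$ that succeeds surely, contradicting Step 5. Hence $\nu\notin\mathrm D(G_N,F_1)$ for some $N$. ∎

### A.4 Proof of Theorem 1 and Corollary 1

The experiment $F_1$ of Section 3.1 is rational and computable from the automaton, and all other primitives are fixed. By Propositions 1 and 2, an algorithm distinguishing (a) from (b) would decide whether the automaton accepts a word. The Fact rules this out, proving Theorem 1.

The deficiency is zero in case (a) and at least $1/712>2/1500$ in case (b). This proves part 1 of the corollary.

By Observation 1, dominance in all games with at most $k$ actions per player is a first-order statement about finitely many real variables, with rational coefficients. Such statements are decidable (Tarski, 1951). A computable bound $k(F_1)$ would therefore decide dominance, which proves part 2.

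Running this test for $k=1,2,\dots$ eventually detects every failure of dominance. If the dominating experiments could also be enumerated, dominance would be decidable. This proves part 3. ∎

### A.5 Proof of Theorem 2

Suppose that (4) holds, and let $\tau_2$ be a communication equilibrium. Oracle 1 applies $\kappa$ and feeds the result to $\tau_2$. Truthful reports give the same outcome as before. If a player with atom $t_i$ reports $r_i$, the joint distribution of the state and the recommendations is the one he would obtain under $\tau_2$ by drawing a report from $\sigma_i(\cdot\mid t_i,r_i)$. No combination of misreporting and disobedience is therefore profitable.

For the converse, assume dominance. We construct a game in which the players' actions encode Oracle 2's input, although no single player can read it or is likely to succeed in altering it.

**Bets.** Let $O=X_2\times T$. Given an atom $t_i$ and truthful reports by the others, each report of player $i$ induces a conditional distribution of the state and Oracle 2's input. Let $H(i,t_i)\subseteq\Delta(t_i\times O)$ be the convex hull of these distributions.

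This set is a polytope, so it is defined within $\Delta(t_i\times O)$ by finitely many inequalities $\mathbb E[h]\le0$, with $h:t_i\times O\to[-1,1]$. Extend each $h$ by zero outside $t_i\times O$. Call the resulting functions, over all atoms $t_i$, the *bets* of player $i$.

**Shares.** Take a prime $N\ge|O|$ and regard $O$ as a subset of the field $\mathbb F_N$. To encode $o\in O$, draw $c_1,c_2,c_3$ uniformly subject to $c_1+c_2+c_3=o$. For $j=1,2,3$, draw an independent uniform key $(\lambda_j,\zeta_j)\in\mathbb F_N^2$. Give this key to player $j$, and give the pair $(c_j,\lambda_jc_j+\zeta_j)$ to the other two players in $\{1,2,3\}$.

Call everything that a player receives his *share*. Player $i$'s share is independent of $o$ and the numbers $(\lambda_j)_{j\ne i}$ taken together.

To decode submitted shares, recover each $c_j$ as follows. If its two holders submit the same value, use it. Otherwise, use the value of the first holder whose pair agrees with player $j$'s submitted key, or zero if neither does. Add the three values, replacing a sum outside $O$ by a fixed element of $O$. Call the result $\tilde o$.

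Suppose that only player $i$ alters his share. Altering his key has no effect, because the two holders of $c_i$ agree. A false value of $c_j$ agrees with player $j$'s key with probability $1/N$, because $\lambda_j$ is uniform given player $i$'s share. Hence $\tilde o\ne o$ with probability at most $2/N$.

**The game.** Players 1, 2 and 3 submit shares. Every player also chooses either to abstain, receiving zero, or to take one of his bets $h$, receiving $h(\omega,\tilde o)-4/N$.

Let Oracle 2 encode its input $o$, recommend the resulting shares, and recommend that everyone abstain. Given a player's atom and report, his share is independent of $(\omega,o)$. Any bet that he chooses therefore satisfies $\mathbb E[h(\omega,o)]\le0$. Altering his share raises its expectation by at most $4/N$. Thus we have a communication equilibrium.

By dominance, Oracle 1 has a communication equilibrium with the same outcome. Let $\kappa_N(\cdot\mid x,r)$ be the distribution of the value decoded from its recommendations at input $(x,r)$. Equality of the outcomes gives (4) for truthful reports.

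The equilibrium payoff is zero. A player with atom $t_i$ could report $r_i$, submit his recommended share, and take the bet $h$. Hence $\mathbb E[h]\le4/N$ under the distribution that this report induces through $\kappa_N$.

Let $N\to\infty$ along a subsequence on which $\kappa_N$ converges to some $\kappa$. The equalities for truthful reports persist. For each $r_i\ne t_i$, the induced distribution satisfies all the inequalities defining $H(i,t_i)$, so it is a mixture of distributions induced by reports to Oracle 2. Let $\sigma_i(\cdot\mid t_i,r_i)$ be the weights of this mixture. Dividing by $\mu(\omega\mid t_i)>0$ gives (4). ∎
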